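# On the cost of a minimal $w$-cutset: a logarithmic threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A $w$-cutset of a graph is a set of nodes whose removal leaves tree-width at most $w$. When nodes have costs, we ask whether a constant $w$, independent of the graph and the costs, admits a $w$-cutset carrying an arbitrarily small share of the total cost. Dvořák conjectured that this holds in every subgraph-closed class with strongly sublinear separators. We show that the guarantee ends at separators of essentially logarithmic size. It holds if all $n$-node subgraphs have tree-width $o(\log n)$, and more generally if all depth-$r$ minors have density $o(\log r)$. It fails for a class in which these quantities are $O(\log n\,(\log\log n)^4)$ and $O(\log r\,(\log\log r)^4)$. There, for every $w$, some weighted graph has no $w$-cutset costing at most $1/13$ of the total. The two bounds locate the threshold up to a power of the iterated logarithm.

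## 1 Introduction

Conditioning on a $w$-cutset turns a graphical model into one that can be solved in space exponential in $w$. The price depends on the domains of the conditioned variables. Bidyuk and Dechter [2] therefore posed the *weighted* $w$-cutset problem, where a variable costs its domain size or the logarithm of that size. They also proposed looking at the whole sequence of optimal cutsets as $w$ grows, so that a user can choose a width that fits the available memory.

This sequence reaches zero at the tree-width, which usually grows with the network. It is more useful to know whether the sequence comes close to zero at a width that does *not* grow with the network. For unit costs, strongly sublinear separators are enough [15]. For arbitrary costs the property is known as *fractional treewidth-fragility* [5]. Dvořák conjectured that strongly sublinear separators are enough here as well (see [7, 8]).

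The paper determines how small the separators must be for such a guarantee, up to a factor $(\log\log n)^4$. Let $s(n)$ be the largest tree-width of a subgraph with at most $n$ nodes in a class, and let $\nabla(r)$ bound the density of its depth-$r$ minors. We prove two results.

* **Below the threshold** (Corollary 5.6). If $s(n)=o(\log n)$, or if $\nabla(r)=o(\log r)$, then for every $\varepsilon>0$ there is a $w$ such that every weighted graph in the class has a $w$-cutset costing at most $\varepsilon$ times the total.
* **Above the threshold** (Theorem 4.1). There is a class with $s(n)=O(\log n\,(\log\log n)^4)$ and $\nabla(r)=O(\log r\,(\log\log r)^4)$ for which no constant $w$ achieves $\varepsilon=1/13$. In particular, the conjecture is false.

The same threshold holds for a distance-bounded form of induced width. Given an ordering for which this width is small, cheap cutsets can be found by a simple randomized algorithm that builds no tree-decomposition (Theorem 5.7). The growth rates between the two bounds, including $\Theta(\log n)$ itself, remain open.

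## 2 Preliminaries and Background

### 2.1 General graph concepts

Graphs are finite and simple. We use two standard facts. Tree-width does not increase under taking minors, and a graph of tree-width $k$ on $m$ nodes has at most $km$ edges. Such a graph also has a *separation*: sets $A,B$ covering all nodes, with every edge inside one of them, $|A\cap B|\le k+1$, and $|A\setminus B|,|B\setminus A|\le 2m/3$.

DEFINITION **2.1 ($r$-width)** *Fix an ordering of the nodes. A node $v$ $r$-reaches an earlier node $u$ if some path of length at most $r$ joins them and all its interior nodes are later than $v$. The $r$-width of the ordering is the largest number of nodes $r$-reached by one node.*

This is the strong colouring number [13] minus one. For $r=\infty$ it is the induced width of the ordering, whose minimum over all orderings is the tree-width.

DEFINITION **2.2 (growth of a class)** *For a class $\mathcal G$, let $s(n)$ be the largest tree-width of a subgraph, with at most $n$ nodes, of a graph in $\mathcal G$. A depth-$r$ minor is obtained from a subgraph by contracting disjoint connected subgraphs of radius at most $r$. Let $\nabla(r)$ be the supremum of $|E|/|V|$ over the depth-$r$ minors of graphs in $\mathcal G$.*

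Up to a constant factor, $s(n)$ is also the size of the balanced separators needed for subgraphs with at most $n$ nodes [10]. Thus the class has *strongly sublinear separators* when $s(n)=O(n^\beta)$ for some $\beta<1$. This holds whenever $\nabla(r)$ is bounded by a polynomial [9, 17].

We need the Hoeffding–Azuma inequality in the following form. Let $Y_1,Y_2,\dots$ take values in $[0,1]$, and suppose each has conditional mean at most $p$ given the preceding ones. If $\alpha_i\in[0,2/D]$ sum to $1$, then

$$\Pr\Big[\sum_i\alpha_iY_i\ge p+\tfrac1{12}\Big]\le e^{-D/144}. \tag{1}$$

The symmetric bound holds for the lower tail.

### 2.2 Cost of a $w$-cutset

DEFINITION **2.3 (cutset share)** *A set $C$ is a $w$-cutset of $G=\langle V,E\rangle$ if $G-C$ has tree-width at most $w$. For a class $\mathcal G$, let*
$$\kappa(w)=\sup\ \min_{C}\ \frac{cost(C)}{cost(V)},$$
*where the minimum is over $w$-cutsets, and the supremum is over $G\in\mathcal G$ and positive node costs. The class is fragile if $\kappa(w)\to0$.*

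By the minimax theorem, this is the same as fractional treewidth-fragility. That notion asks for a random $w$-cutset containing each node with probability at most $\varepsilon$.

## 3 $w$-Cutset and Small Separators

In this section we record two consequences of small separators. The first is a division lemma in the manner of [15, 11].

**LEMMA 3.1** *Let $0<\beta<1$, $b\ge1$ and $0<\delta\le1$, and let $N$ be large enough in terms of these. Suppose every subgraph of $J$ with $m>N$ nodes has tree-width at most $bm^\beta$. Then $V(J)$ can be covered by sets of size at most $N$, with every edge inside one of them, whose sizes sum to at most $(1+\delta)|V(J)|$.*

**Proof.** The claim is trivial if $|V(J)|\le N$. Put $c=\delta(N/3)^{1-\beta}$ and $\gamma=(1/3)^\beta+(2/3)^\beta-1>0$. We show by induction that a subgraph with $m>N/3$ nodes has such a cover of total size at most $(1+\delta)m-cm^\beta$.

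For $m\le N$, one set suffices. For $m>N$, take a separation $A,B$. It has $|A\cap B|\le2bm^\beta$ and $m/3\le|A|,|B|<m$. By concavity, $|A|^\beta+|B|^\beta\ge(1+\gamma)m^\beta$. The covers of $A$ and $B$ together have total size at most
$$(1+\delta)(m+2bm^\beta)-c(1+\gamma)m^\beta.$$
This is small enough once $c\gamma\ge4b$. □

At most $\delta|V(J)|$ nodes lie in more than one set, and removing them leaves components of size at most $N$. This settles the case of unit costs. It also relates our two measures of growth.

**LEMMA 3.2** *If $s(n)=O(\log^2n)$, then $\nabla(r)\le2s(r^2)$ for all large $r$.*

**Proof.** Let $J$ be a depth-$r$ minor. A subgraph of $J$ with $m$ nodes is a minor of a subgraph with at most $rm^2$ nodes of the original graph: keep the centre of each contracted set and one connecting path for each edge. Its tree-width is therefore at most $s(rm^2)$.

Put $N=\lfloor\sqrt r\rfloor$. For $m>N$ and large $r$ we have $s(rm^2)\le s(m^4)\le\sqrt m$, so Lemma 3.1 applies with $\delta=1$. Each set of the cover induces tree-width at most $s(r^2)$. Hence $|E(J)|\le2s(r^2)|V(J)|$. □

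## 4 Expensive $w$-Cutsets above the Threshold

**THEOREM 4.1** *There is a class of graphs with $\kappa(w)\ge1/13$ for every $w$ and*
$$s(n)=O(\log n\,(\log\log n)^4),\qquad\nabla(r)=O(\log r\,(\log\log r)^4).$$
*Moreover, each graph in the class has an ordering whose $r$-width is $O(\log r\,(\log\log r)^4)$ for all $r\ge3$, with an absolute constant.*

The graphs are built in levels. Each level doubles certain distances while preserving almost all resistance to node deletion.

### 4.1 The construction

For $h\ge0$, let $D_h=\lceil1000\ln(h+100)\rceil$ and $q_h=D_h(D_h+1)$. Let $\mu_h$ be the probability distribution on $\{1,\dots,q_h\}$ with $\mu_h(\tau)$ proportional to $(1-1/D_h)^\tau$.

Dropping the subscript, write $\lambda=1-1/D$ and $W_\tau=\sum_{i>\tau}\mu(i)$. Then $\mu(\tau)/W_\tau=1/((D-1)(1-\lambda^{q-\tau}))$ and $\lambda^D\le1/e$. Consequently,

$$\mu(\tau)\le\frac{2W_\tau}{D}\ \ \text{for }\tau\le q-D,\qquad W_{q-D}\le e^{-D},\qquad\max_\tau\mu(\tau)\le\frac2D. \tag{2}$$

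Fix $H\ge3$. The following random procedure returns a list of nodes, called a *block of level $h$*. For $h<H$ the list has $q_h$ members, and we regard $\mu_h$ as a distribution on them.

---

**Procedure BLOCK($h$)**

**If** $h=H$, create a new node and **return** the list containing it. Otherwise:

1. For $\tau=1,\dots,q_h$ in turn, set $B_\tau=$ BLOCK($h+1$).
2. Independently for each $\tau$, draw $e_\tau\in B_\tau$ according to $\mu_{h+1}$. If $h+1=H$, take the only member.
3. Discard the other members and **return** $e=(e_1,\dots,e_{q_h})$.

---

Consider the tree of all possible executions of BLOCK(0), branching at the random choices. Every creation step in this tree gives one node of the graph $G_H$. Two executions thus share exactly the nodes created before they diverge. Two nodes are adjacent if some execution has both in its final block, the output of BLOCK(0).

The cost of $v$ is the probability of obtaining $v$ by running BLOCK(0) and drawing a member of the final block according to $\mu_0$. The total cost is $1$.

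From now on, a call or a block always includes the history leading to it. We say $u$ *precedes* $v$, and $v$ is a *successor* of $u$, if $u$ is created before $v$ in some execution. Of two adjacent nodes, one precedes the other. For a block $B$, let $\mathrm{Fut}(B)$ be the set of nodes created, in any execution, after $B$ is returned.

**Example 4.2** *Take $H=3$ and, for illustration, all $q_h=2$. The first call of level 1 creates blocks $(a,b)$ and $(c,d)$ and keeps one node of each. For each of its four outcomes, the second call of level 1 creates four new nodes, all adjacent to the two nodes kept. Thus $a$ and $c$ are at distance 2, while $a$ and $b$ are at distance 4.*

### 4.2 The separators are small

**LEMMA 4.3** *Any ordering of $G_H$ that extends precedence has $r$-width at most $\sum_{0\le h\le\log_2r}q_hq_{h+1}$.*

**Proof.** Suppose $v$ $r$-reaches $u$. A path can leave the set consisting of $v$ and its successors only by moving to a predecessor of $v$. So the interior nodes of the path are successors of $v$, and $u$ precedes $v$.

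Let $I_0,\dots,I_{H-1}$ be the calls of levels $0,\dots,H-1$ that are active when $v$ is created. The node $u$ shares a final block with $v$ or with a successor of $v$, so it has not yet been discarded. It therefore belongs to a block already returned to some $I_h$. For each $h$ there are at most $q_hq_{h+1}$ such nodes. It suffices to show that the path has length at least $2^h$.

We define a function $\phi$ on $u$, $v$ and the successors of $v$. Put $\phi(u)=0$. Put $\phi=2^h$ on $v$ and on all its successors created before $I_h$ returns. We maintain the following invariant for $j=h,h-1,\dots,0$: when $I_j$ returns, the values defined on its output lie in an interval of length $2^j$. This is clear for $j=h$.

After $I_j$ returns, give the midpoint of its interval to every node created before $I_{j-1}$ returns. The output of $I_{j-1}$ consists of one member of the output of $I_j$, some earlier nodes on which $\phi$ is undefined, and some later nodes carrying the midpoint. Its values therefore lie in one half of the interval.

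Each node has a unique history, so $\phi$ is well defined. Every edge of the path lies in the final block of an execution that creates $v$, so $\phi$ changes by at most $1$ along it. Since $\phi(v)-\phi(u)=2^h$, the claim follows. □

### 4.3 The cutsets are expensive

Fix a set $X$ of deleted nodes. We define the *kernel* of a block $B$ of level $h<H$ as follows.

* If $h=0$, the kernel is $B\setminus X$.
* If $h\ge1$, consider for each component of $G_H[\mathrm{Fut}(B)]-X$ the members of $B\setminus X$ that have a neighbour in it. The kernel is such a set of largest $\mu_h$-measure. It is empty if there is no component.

The *defect* $f(B)$ is one minus the measure of the kernel. For a call $I$, let $a(I)$ be the expected defect of its output, given the history up to the start of $I$. For the initial call, $a(I)=cost(X)$.

Let $e$ be formed from $B_1,\dots,B_q$, and let $K$ be the set of positions of its kernel. Kernels have the following property.

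> **(P)** If $\tau\in K$ is not the largest element of $K$, then one component of $G_H[\mathrm{Fut}(B_\tau)]-X$ contains every $e_i$ with $i\in K$ and $i>\tau$, and also contains a neighbour of $e_\tau$.

At level 0 this holds because $e$ is a clique. At other levels, the component defining the kernel lies in $\mathrm{Fut}(B_\tau)$ and is adjacent to all kernel members.

The next lemma is the main step. Its error is exponentially small in $D$, which is what allows such small blocks. This is possible because the expected defects are capped at $\theta=1/12$.

**LEMMA 4.4** *Let $I$ be a call of level $h\le H-3$, with sub-calls $I_1,\dots,I_q$. Conditionally on the history up to the start of $I$,*
$$\sum_\tau\mu_h(\tau)\,\mathbb E\big[\min(a(I_\tau),\theta)\big]\le a(I)+\eta_h,\qquad\text{where }\eta_h=8D_h^2e^{-D_h/144}.$$

**Proof.** We drop the subscript $h$. Put
$$f'_\tau=f(B_\tau)\cdot\min(1,\theta/a(I_\tau)),$$
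where the minimum is $1$ if $a(I_\tau)=0$. This number is known when $B_\tau$ is returned. Its conditional mean at the start of $I_\tau$ is $\min(a(I_\tau),\theta)$.

*Watched sets.* Condition on everything up to the return of $B_q$, and fix $\tau\le q-D$. Give a member $v$ of $B_i$, for $i>\tau$, the weight $\mu(i)\mu_{h+1}(v)/W_\tau$. These weights sum to $1$. Partition these members into classes according to the components of $G_H[\mathrm{Fut}(B_\tau)]-X$, with deleted members as singleton classes. One of two cases occurs.

1. Some union of classes has weight in $[1/3,2/3]$. We *watch* this union and its complement, and put $Y_\tau=B_\tau$.
2. Otherwise some class has weight above $2/3$. By (2) it is not a singleton, so it lies in a component $\Lambda$. We watch this class, and let $Y_\tau$ consist of the members of $B_\tau$ that are deleted or have no neighbour in $\Lambda$.

For $\tau>q-D$ put $Y_\tau=B_\tau$. In all cases $\mu_{h+1}(Y_\tau)\ge f(B_\tau)\ge f'_\tau$. Every watched set has weight at least $1/3$. By (P):

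> $(\ast)$ If $\tau\le q-D$, $\tau\in K$ and $e_\tau\in Y_\tau$, then some set watched at $\tau$ contains no $e_i$ with $i\in K$.

*Marks.* If $e_\tau\in Y_\tau$, mark position $\tau$ with probability $f'_\tau/\mu_{h+1}(Y_\tau)$, using fresh randomness. Let $m_\tau$ be the indicator of a mark.

Given the history up to the return of $B_q$, the marks are independent and $m_\tau$ has mean $f'_\tau$. Since $f'_\tau$ is known when $B_\tau$ is returned, the marks and that history have the same joint distribution as if each $m_\tau$ were drawn at that moment. In particular, $\mathbb E[m_\tau]=\mathbb E[\min(a(I_\tau),\theta)]$, and $m_\tau$ has conditional mean at most $\theta$ given the earlier marks.

By (1) and (2), except with probability $3qe^{-D/144}$, the following hold for every $\tau\le q-D$ and every set $Z$ watched at $\tau$:
$$\sum_{i>\tau,\ e_i\in Z}\mu(i)\ge\frac{W_\tau}4,\qquad\sum_{i>\tau}\mu(i)m_i\le\frac{W_\tau}6. \tag{3}$$

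*Comparing marks with the defect.* Assume (3). If no marked position up to $q-D$ is in $K$, then $\sum_i\mu(i)m_i\le f(e)+e^{-D}$ by (2).

Otherwise let $\tau$ be the first marked position in $K$. All marked positions before $\tau$ are outside $K$. The marked positions from $\tau$ onward have measure at most $(2/D+1/6)W_\tau\le W_\tau/4$. By $(\ast)$ and (3), the positions after $\tau$ that are outside $K$ have measure at least $W_\tau/4$. Hence $\sum_i\mu(i)m_i\le f(e)$.

Taking expectations bounds the left side of the lemma by $a(I)+e^{-D}+3qe^{-D/144}\le a(I)+\eta_h$. □

**Proof of Theorem 4.1.** Take the class $\{G_H:H\ge3\}$. Since $q_h=O(\log^2(h+100))$, Lemma 4.3 gives the bound on $r$-width. A path in an $n$-node subgraph has length below $n$, so the same lemma bounds $s(n)$. Lemma 3.2 then bounds $\nabla(r)$.

Suppose $cost(X)\le1/13$. The function $D^2e^{-D/144}$ decreases for $D\ge288$. Writing $x=h+100$, we get
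$$\eta_h\le8\cdot10^6(\ln x)^2x^{-1000/144}\le8\cdot10^6x^{-6},$$
so $\sum_h\eta_h<10^{-3}$.

By Lemma 4.4, a call $I$ of level $h\le H-3$ with $a(I)+\eta_h<\theta$ has, in some execution, a sub-call $I'$ with $a(I')\le a(I)+\eta_h$. Starting from the initial call, we reach a call $I$ of level $H-2$ with
$$a(I)\le1/13+10^{-3}<1/12.$$

The sub-calls of $I$ make no random choices. They produce a fixed set $Q$ of $q_{H-2}q_{H-1}$ nodes. By Markov's inequality, the output of $I$ has defect at most $1/2$ with probability at least $5/6$. By (2), each possible output has probability at most $(2/D_{H-1})^{q_{H-2}}$. The number $m$ of outputs with defect at most $1/2$ therefore satisfies
$$m\ge\tfrac56(D_{H-1}/2)^{q_{H-2}}\ge|Q|.$$

Each of these outputs has at least $D_{H-2}/4$ kernel members, all adjacent to one connected set in its future. Different outputs have disjoint futures. Contracting these sets gives a minor of $G_H-X$ with at most $2m$ nodes and at least $mD_{H-2}/4$ edges. Thus $G_H-X$ has tree-width at least $D_{H-2}/8$, which tends to infinity with $H$. □

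## 5 Algorithm RWC for low cost $w$-cutset

We now show that cheap cutsets exist below the threshold. Apart from strongly sublinear separators, a density bound at a single depth is enough.

**THEOREM 5.1** *Let $\mathcal G$ satisfy $s(n)\le bn^\beta$ with $0<\beta<1$. Let $r\ge2$ and $t\ge1$ be integers with $\nabla(6r)\le t$. Then there is $w=w(b,\beta,r,t)$ with*
$$\kappa(w)\le3r^{-1/(t+1)}.$$

Put $\varepsilon=r^{-1/(t+1)}$, $M=2(t+1)$ and $p=4r(t+1)$. Scale the costs so that the largest is $1$. *Band $j$* consists of the nodes with cost in $(M^{-j},M^{1-j}]$.

The algorithm grows a set $U$, divided into connected *parts*. A node $z\notin U$ *sees* a part of $U$ if a path of length at most $4r$ leads from $z$ to that part and meets $U$ only at its end.

---

**Random $w$-Cutset Algorithm (RWC)**

**Input:** A graph $G\in\mathcal G$ with costs, and the integers $r,t$.
**Output:** A node set $C$.

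1. *Layers.* Set $U=U_0=\emptyset$. For $j=1,2,\dots$, until $U=V$:
   * Add each node of band $j$ that is outside $U$ as a one-node part.
   * While some $z\notin U$ sees more than $t$ parts, choose paths witnessing $t+1$ of them. Add the nodes of these paths that are outside $U$ as one new part.
   * Set $U_j=U$. The set $L_j=U_j\setminus U_{j-1}$ is *layer $j$*.
2. *Separators.* Let $T_j$ be the graph on the parts of layer $j$ in which two parts are adjacent if they are joined by a path of length at most $2r$ with no interior node in $U_j$. Remove a set $S_j$ of parts as in Lemma 5.3. Let $S$ be the union of all removed parts.
3. *Coins.* Choose each part independently with probability $\varepsilon$. Let $R$ be the union of the chosen parts.
4. *Spheres.* Let $d_j(z)$ be the distance from $z$ to $L_j\setminus(S\cup R)$ in $G-U_{j-1}-S-R$. Draw $\rho_j$ uniformly from $\{1,\dots,r\}$. Let $Z$ be the set of nodes $z$ with $d_j(z)=\rho_j$ for some $j$.

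**Return** $C=S\cup R\cup Z$.

---

Every part has radius at most $4r$ and at most $p$ nodes. Every node outside $U_j$ sees at most $t$ parts of $U_j$. Every node of $L_j$ costs at most $M^{1-j}$.

**LEMMA 5.2** *If $k_j$ is the number of parts of $U_j$, then $\sum_jM^{1-j}k_j\le M^2\,cost(V)$.*

**Proof.** Let $n_j$ be the size of band $j$. In round $j$, the while-loop starts with $k\le k_{j-1}+n_j$ parts. Suppose it adds $y$ more. Each of these is adjacent to $t+1$ older parts. Contracting all parts gives a depth-$4r$ minor, so $(t+1)y\le t(k+y)$, that is, $y\le tk$.

Hence $k_j\le(t+1)(k_{j-1}+n_j)$, and so $k_j\le\sum_{i\le j}(t+1)^{j-i+1}n_i$. Since $(t+1)/M=1/2$,
$$\sum_jM^{1-j}k_j\le2M(t+1)\sum_in_iM^{-i}\le M^2\,cost(V).\qquad\square$$

**LEMMA 5.3** *There is $N=N(b,\beta,r,t)$ such that the sets $S_j$ can be chosen with $cost(S)\le\varepsilon\,cost(V)$ and with at most $N$ parts in every component of every $T_j-S_j$.*

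**Proof.** Let $T'$ be a subgraph of $T_j$ with $m$ parts. Fix a witnessing path for each of its edges.

We first show that $|E(T')|\le4t^2m$. For a path $Q$ with nonempty interior, let $A(Q)$ be the set of parts of $U_j$ seen by one fixed interior node. Then $|A(Q)|\le t$. Also, $A(Q)$ contains the end parts of every fixed path whose interior meets that of $Q$.

Select each part of $T'$ independently with probability $\pi=1/(2t)$. Keep $Q$ if both its end parts are selected and, when $A(Q)$ is defined, no other part of $A(Q)$ is selected. This happens with probability at least $\pi^2(1-\pi)^t\ge\pi^2/2$. The kept paths have disjoint interiors, so together with the selected parts they give a depth-$6r$ minor. Taking expectations gives $|E(T')|\pi^2/2\le t\pi m$, as claimed.

The parts of $T'$ and the fixed paths therefore form a subgraph of $G$ with at most $(p+8rt^2)m$ nodes. Take an optimal tree-decomposition of it. In each cluster, replace a node of a part by that part. Replace any other node by the end parts of the fixed paths through it. There are at most $t$ of these, because the node sees all of them.

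The nodes replaced by a given part form a connected set, and every edge of $T'$ is covered. So we obtain a tree-decomposition of $T'$, of width at most $b'm^\beta$ for some $b'=b'(b,\beta,r,t)$.

Apply Lemma 3.1 to $T_j$ with $\delta=\varepsilon/(pM^2)$, and let $S_j$ consist of the parts covered more than once. By Lemma 5.2,
$$cost(S)\le\sum_j\delta k_j\,pM^{1-j}\le\varepsilon\,cost(V).\qquad\square$$

**LEMMA 5.4** *The output $C$ is always a $w$-cutset for $w=Np(1+tp)$.*

**Proof.** Order the nodes of $G-C$ by layers, with $L_1$ first. Let $v\in L_j\setminus C$, and let $K$ be its component in $G-U_{j-1}-C$. Every node that $v$ $\infty$-reaches lies in $K\cap L_j$ or is a neighbour of $K$ in $U_{j-1}$.

On $K$, the function $d_j$ changes by at most $1$ along an edge, vanishes at $v$, and never equals $\rho_j$. It is therefore less than $r$. For $z\in K$, let $\sigma(z)$ be a nearest node of $L_j\setminus(S\cup R)$. A shortest path from $z$ to $\sigma(z)$ meets $U_j$ only at its end.

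If $z,z'\in K$ are adjacent, then $\sigma(z)$ and $\sigma(z')$ lie in equal or adjacent parts of $T_j-S_j$. Thus $\sigma(K)$ lies in one component of $T_j-S_j$ and has at most $Np$ nodes. It contains $K\cap L_j$.

Every neighbour of $K$ in $U_{j-1}$ lies in a part of $U_{j-1}$ that is seen by some node of $\sigma(K)$. There are at most $Np\cdot tp$ such neighbours. □

A node can be close to many layers, and each of them could place it on a sphere. The coins of step 3 bound the expected number of such layers.

**LEMMA 5.5** *Every node $z$ satisfies $\Pr[z\in Z]\le\varepsilon^{-t}/r$.*

**Proof.** Let $z\in L_i$. Only a layer $j<i$ can put $z$ in $Z$. For such $j$, let $F_j$ be the set of parts of $U_j$ reached from $z$ by a path of length at most $r$ whose interior avoids $U_j\cup R$. Then $|F_j|\le t$, and $F_j$ is determined by the coins of the layers with index greater than $j$.

Say that layer $j$ *threatens* $z$ if $F_j$ contains a part of layer $j$ that is not in $R$. If $d_j(z)\le r$, then layer $j$ threatens $z$.

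Suppose all parts of $F_j$ are in $R$. Then no layer $j'\le j$ threatens $z$. Indeed, a path witnessing such a threat would have its first node of $U_j$ in a part of $F_j$ and outside $R$.

Reveal the coins layer by layer, in decreasing order of index. Just before layer $j$ is revealed, the set $F_j$ is known and none of its coins has been revealed. So, with conditional probability at least $\varepsilon^t$, there will be no further threat. Applying this at the start and after each threat shows that at least $k$ threats occur with probability at most $(1-\varepsilon^t)^k$.

The expected number of threats is therefore at most $\varepsilon^{-t}$. Given the coins, each threatening layer puts $z$ in $Z$ with probability at most $1/r$. □

**Proof of Theorem 5.1.** We have $\varepsilon^{-t}/r=\varepsilon$. So each of $S$, $R$ and $Z$ has expected cost at most $\varepsilon\,cost(V)$. By Lemma 5.4, some outcome is a $w$-cutset of cost at most $3\varepsilon\,cost(V)$. □

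**COROLLARY 5.6** *A class is fragile under any one of the following conditions:*

1. *it has strongly sublinear separators and $\liminf_{r\to\infty}\nabla(r)/\log r=0$;*
2. *$\nabla(r)=o(\log r)$;*
3. *$s(n)=o(\log n)$.*

**Proof.** Under condition 1, the ratio $(\ln r)/(t+1)$ in Theorem 5.1 can be made arbitrarily large. Condition 2 implies condition 1 by [9, 17]. Condition 3 implies condition 2 by Lemma 3.2. □

Romero, Wrochna and Živný [18] proved that on every fragile class, the optimum of Max-2-CSP has a polynomial-time approximation scheme, for nonnegative rewards and unrestricted domain sizes. Their theorem now applies to all the classes in Corollary 5.6.

The width in Theorem 5.1 is large. If a good ordering is available, steps 1 and 2 are unnecessary and there is no loss in width.

**THEOREM 5.7** *Given an ordering of $G$ with $2r$-width at most $w$, and a rational $\varepsilon\in(0,1)$, a randomized algorithm finds, in expected polynomial time, a $w$-cutset of expected cost at most $(\varepsilon+\varepsilon^{-w}/r)\,cost(V)$. In particular, a class whose graphs have orderings of $r$-width $o(\log r)$, uniformly over the class, is fragile.*

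**Proof.** Let the ordering be $v_1,\dots,v_n$. Make $\{v_j\}$ the only part of layer $j$, put $S=\emptyset$, and run steps 3 and 4.

If $v_j\notin C$, its component in $G-U_{j-1}-C$ lies within distance less than $r$ of $v_j$ in $G-U_{j-1}$. All neighbours of this component in $U_{j-1}$ are then $r$-reached by $v_j$. Hence $C$ is a $w$-cutset.

For the cost, the proof of Lemma 5.5 needs only $|F_j|\le w$. Take paths witnessing the members of $F_j$, and let $y$ be the earliest of their nodes outside $U_j$. Follow a path from $y$ back to $z$, and then any one of the paths forward. This shows that $y$ $2r$-reaches every member of $F_j$.

For the last statement, fix $\varepsilon$ and let $r$ grow. If $w=o(\log r)$, then $\varepsilon^{-w}/r\to0$. □

By Theorem 4.1, no version of this result can give a vanishing share for $r\le2^{cw/\log^4w}$, where $c>0$ is a small absolute constant. This remains true even if the cutset may leave any width bounded by a function of $w$.

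## 6 Related Work and Conclusions

The weighted $w$-cutset problem and the cutset sequence come from Bidyuk and Dechter [2]. Later work compared the cost of a computed cutset with the optimum. For fixed $w$, there is an $O(\log w)$-approximation for unit costs [12] and a constant-factor approximation for general costs [19]. Our results concern the value of the optimum itself.

Fragility was previously known for proper minor-closed classes [3], where $\nabla(r)$ is bounded. It was also known for bounded-degree classes with strongly sublinear separators [5] and for many geometric classes (see [7]). For an arbitrary class with strongly sublinear separators, Dvořák [6] obtained an $\varepsilon$ share at a width polynomial in $\varepsilon^{-1}\log n$. Theorem 4.1 shows that some dependence on $n$ is necessary there.

Several of our tools are borrowed. Step 1 of RWC adapts the closure lemma of Drange et al. [4]. We count whole parts instead of nodes, which avoids a factor of $r$ in the exponent of Lemma 5.5. The sampling argument in Lemma 5.3 is standard in the theory of shallow minors. Cutting at a random radius is familiar from low-diameter decompositions [14]. The bound $\varepsilon^{-t}$ resembles the tree-depth bound of Dvořák and Sereni [1] for graphs of tree-width $t$. The repeated copying in Section 4 is in the spirit of the partite amalgamation of Nešetřil and Rödl [16].

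We have shown that, with arbitrary costs, a bound on separator size guarantees cheap cutsets of constant width when it is sublogarithmic, and gives no such guarantee slightly above the logarithm. This is a statement about what growth bounds alone imply. Particular classes with larger separators, such as grids of fixed dimension, are still fragile [5]. The main remaining question is the range between the two bounds. In particular, we do not know whether $s(n)=O(\log n)$ implies fragility.
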